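# Exact Error Control in Latent Regression IRT Models via Knockoffs: Variable Selection with Unknown Parameters and Data Missing at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent regression models relate student proficiency to background variables in international large-scale assessments. Xie, Chen, von Davier and Weng proposed a knockoff method for selecting these variables and proved a bound $\nu e^{\epsilon}$ for its per family error rate (PFER) at nominal level $\nu$. The bound has three restrictions: 1) it counts only null variables for which an unobservable divergence is at most $\epsilon$; 2) the fitted model must be independent of the data; and 3) the missingness must satisfy a condition stronger than missing at random (MAR). We give a knockoff procedure whose full PFER is at most $\nu$ for every sample size, knockoff statistic and MAR mechanism, with all parameters estimated from the same data set. For a fixed identifiable model with nonsingular information, its selection is within $O(N^{-1/2}\log^{3/2}N)$ in total variation of that of an oracle that knows the parameters and uses $n$ of the $N$ rows. This holds whenever $n/N$ stays below an explicit information ratio, and no method can reproduce the oracle sample above that ratio. We also show that the original plug-in procedure can have a limiting PFER that grows polynomially in the number of predictors.

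## 1 Introduction

Surveys such as the Programme for International Student Assessment (PISA) record students' answers to test items together with many background variables. Researchers want to know which of these variables are associated with proficiency when the others are held fixed. Proficiency is latent, the predictors are of mixed types, and most questionnaires are incomplete. Xie et al. (2023) treated this problem by combining a latent regression item response theory (IRT) model (Mislevy, 1984) with a Gaussian copula and the knockoff filter (Barber and Candès, 2015; Candès et al., 2018). Their target is the per family error rate (PFER), $\mathbb E|\hat{\mathcal S}\setminus\mathcal S^*|$, where $\hat{\mathcal S}$ is the selected set and $\mathcal S^*$ is the set of non-null predictors.

With incomplete predictors, their knockoffs depend on the regression coefficients, so exact knockoffs require knowing the answer to the selection problem. Their main theorem therefore concerns knockoffs drawn from a plug-in model. Adapting Barber et al. (2020), it states that

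$$\mathbb E\big|\{j\in\hat{\mathcal S}\setminus\mathcal S^*:\ \widehat{\mathrm{KL}}_j\le\epsilon\}\big|\le\nu e^{\epsilon},\tag{1}$$

where $\nu$ is the nominal level and $\widehat{\mathrm{KL}}_j$ is a log-likelihood ratio involving the true and plug-in models. Three difficulties remain. First, $\widehat{\mathrm{KL}}_j$ cannot be computed, and false selections with $\widehat{\mathrm{KL}}_j>\epsilon$ are not counted. Second, the plug-in model must be independent of the data, whereas in applications it is fitted to them. Finally, the missingness may depend only on non-null variables, which is stronger than missing at random (MAR).

We remove all three restrictions. Theorem 1 gives a procedure with

$$\mathbb E|\hat{\mathcal S}\setminus\mathcal S^*|\le\nu$$

in finite samples, for unknown parameters and an unknown MAR mechanism. The procedure has two new components. The knockoffs are drawn one row at a time, and after each draw the parameter estimate is moved away from the value that the draw favours. The selection is then checked by a likelihood ratio from which the missingness mechanism cancels, so that its worst case over the unknown parameters is a function of the data. Theorem 2 shows that this check costs nothing asymptotically: the procedure has the power of an oracle using any fixed fraction of the rows below a ratio $\kappa$ of Fisher informations. Proposition 3 shows that $\kappa$ is sharp for reproducing the oracle sample. Proposition 2 shows that some change to the original procedure is necessary.

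Several other extensions of knockoffs are relevant. Huang and Janson (2020) obtain exact control with unknown covariate parameters by conditioning on a sufficient statistic. The present model has no useful sufficient statistic in general. Fan et al. (2023, 2025) allow in-sample fitting and prove asymptotic guarantees for complete data. Zhang (2026) adjusts the filter in finite samples using independent calibration data or a specified Gaussian model for the statistics. For missing data, Koyuncu et al. (2022) obtain control with a known covariate law and a restricted class of mechanisms. They observe that imputing from the true law given the response would preserve the joint distribution, but would need the unknown outcome model. Bacci et al. (2026) combine knockoffs with multiple imputation and assess the result by simulation. To our knowledge, no earlier knockoff method has exact finite-sample control under general MAR with both the predictor and outcome parameters unknown.

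We borrow several ideas. Awan and Cai (2020) show that samples from a fitted model do not converge in total variation to real samples, and propose a one-step correction. Related resampling methods appear in Barber and Janson (2022) and Axelrod et al. (2022). Our update runs in the opposite direction to the predictive resampling of Fong et al. (2023). The check uses an artificial backward kernel, as in sequential Monte Carlo (Del Moral et al., 2006). It is maximised over a confidence set, as in Berger and Boos (1994), and that set is the split likelihood ratio set of Wasserman et al. (2020). Comparing experiments by Fisher information is classical (Le Cam, 1986).

Section 2 describes the model, Section 3 presents the procedure and its guarantees, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2 Model Framework

We use the model of Xie et al. (2023). There are $N$ independent and identically distributed rows, and we describe one of them.

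### 2.1 Structural Model

Let $Z^*\sim N(0,\Sigma)$, where $\Sigma$ is a positive definite $p\times p$ correlation matrix. The predictors are $Z_j=F_j(Z_j^*)$. For a continuous predictor, $F_j$ is an increasing affine map. For a binary or ordinal predictor, $F_j$ gives the category of $Z_j^*$ among finitely many strictly increasing thresholds. The first $p_1\ge0$ predictors are latent and have $Z_j=Z_j^*$. Proficiency follows

$$\theta\mid Z\sim N\Big(\beta_0+\sum_{j=1}^p\beta_j^\top g_j(Z_j),\ \sigma^2\Big),\qquad\sigma^2>0,$$

where $g_j$ is the identity or, for an ordinal predictor, a vector of dummy variables. The non-null set is $\mathcal S^*=\{j:\beta_j\neq0\}$.

### 2.2 Measurement Model

Proficiency is measured by a vector of indicators $Y$, or is observed as $Y=\theta$. Each latent predictor $Z_j$ is measured by indicators $W_j$. Given the constructs, the indicators are independent. Each follows a two-parameter logistic model, a generalised partial credit model, or a normal linear factor model with positive residual variance. We put $X_j=W_j$ for $j\le p_1$ and $X_j=Z_j$ otherwise.

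The vector $\psi\in\mathbb R^d$ collects all free parameters. Its true value $\psi^*$ lies in a known Borel set $\Psi$ of admissible values, which may be the set of all of them.

### 2.3 Data Missingness and Statistical Inference

A pattern $R$ lists the recorded entries of $(X,Y)$, and the observed row is $O=(R,(X,Y)_R)$.

**Definition 1 (MAR and SMAR).** The data are MAR (Rubin, 1976) if, given all other variables, the probability of $R=r$ is a function $q(r,(X,Y)_r)$ of the entries that $r$ reveals. They satisfy the stronger MAR (SMAR) condition if, in addition, these probabilities depend only on $(X_j)_{j\in\mathcal S^*}$.

We assume MAR throughout, and $q$ is unknown and arbitrary. The density of $O$ is $q(o)f_\psi(o)$, where $f_\psi(o)>0$ is the model density of the revealed entries. Hence

$$\int q(o)f_\psi(o)\,do=1\qquad\text{for every admissible }\psi.\tag{2}$$

Integrals include sums over discrete coordinates. Gradients are taken in $\psi$, and $x^{\otimes2}=xx^\top$.

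## 3 Variable Selection via Knockoffs

### 3.1 Problem Setup and Knockoffs

Enlarge each row by a vector $\tilde Z^*$ such that $(Z^*,\tilde Z^*)$ is centred normal with covariance

$$\mathbf G=\begin{pmatrix}\Sigma&\Sigma-\mathbf S\\ \Sigma-\mathbf S&\Sigma\end{pmatrix}.$$

Here $\mathbf S$ is the diagonal matrix with $0\prec\mathbf S\prec2\Sigma$ that minimises $\operatorname{tr}\mathbf G^{-1}$ (Spector and Janson, 2022). Generate $\tilde X$ from $\tilde Z^*$ in the way that $X$ is generated from $Z^*$. Given $Z^*$, the new variables are independent of the original row. We consider two choices for the quantity $V$ to be generated.

- **Type A.** $V$ consists of the entries of $\tilde X$ at the positions where $X$ is observed. These are the knockoffs of Xie et al. (2023).
- **Type B.** $V$ consists of the missing entries of $(X,Y)$ and all of $\tilde X$.

In either case we may append to $V$ an independent vector $V^+\sim N(L\psi,\mathrm{Id})$, where $L$ is a fixed $d\times d$ matrix. This option is used only at the end of Section 3.5.

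Let $k_\psi(v\mid o)>0$ be the conditional density of $V$ given $O=o$. By MAR, it does not involve $q$. Write $\mathbf O=(O_1,\dots,O_n)$ and $\mathbf V=(V_1,\dots,V_n)$. The *oracle* draws $V_i\sim k_{\psi^*}(\cdot\mid O_i)$ independently, and $\mathbb E^{\mathrm{or}}$ denotes expectation under the resulting law of $(\mathbf O,\mathbf V)$.

**Definition 2 (Knockoff statistic).** A knockoff statistic is a function $T(\mathbf O,\mathbf V)\in\mathbb R^p$ such that exchanging $X_j$ and $\tilde X_j$ in all rows changes the sign of $T_j$ and leaves the other coordinates unchanged. For Type B, it must depend on the rows only through $(X,\tilde X,Y,V^+)$, so that the patterns are discarded.

The filter of Janson and Su (2016), at an integer level $1\le\nu\le p$, visits the variables in decreasing order of $|T_j|$, with ties broken by index. It selects those with $T_j>0$ until it meets the $\nu$th negative statistic. Denote its output by $\hat{\mathcal S}_0$. The following known argument supplies our benchmark.

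**Proposition 1.** For Type B, and for Type A under SMAR, $\mathbb E^{\mathrm{or}}|\hat{\mathcal S}_0\setminus\mathcal S^*|\le\nu$.

### 3.2 The Three-step Procedure

The three-step procedure of Xie et al. (2023) first fits the predictor model by maximum likelihood, and then fits the remaining parameters. In the third step it draws Type A knockoffs for all $N$ rows from the fitted model and adds them to the regression. It re-estimates the slopes $(\tilde\beta_j,\tilde\gamma_j)$ of the predictors and their knockoffs by maximum likelihood. For continuous predictors, its baseline version applies the filter to

$$T_j=\operatorname{sign}(|\tilde\beta_j|-|\tilde\gamma_j|)\max(|\tilde\beta_j|,|\tilde\gamma_j|),$$

computed from standardised slopes. This can fail even in large samples with data missing completely at random.

**Proposition 2.** Let $Y=\theta$, $p_1=0$, $\beta_0=0$ and $\sigma^2=1$. Let $(Z_1,Z_2),(Z_3,Z_4),\dots$ be independent standard bivariate normal pairs with correlation $1/2$. Independently of its values, each row is complete with probability $1/2$ and otherwise lacks all odd-numbered predictors. Let $\beta_j=h/\sqrt N$ for odd $j$ and $\beta_j=0$ for even $j$. Take all maximisations over fixed compact neighbourhoods of the parameter values at $h=0$.

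There is an absolute constant $c_0>0$ such that, for every sufficiently large even $p$, some $h$ gives

$$\liminf_{N\to\infty}\mathbb E|\hat{\mathcal S}\setminus\mathcal S^*|\ge p^{c_0}$$

for the baseline three-step procedure, at every level $\nu$.

### 3.3 Constructing Knockoffs When Model Parameters are Unknown

Divide the data into analysis rows $O_1,\dots,O_n$ and calibration rows $O'_1,\dots,O'_m$, where $n+m=N$. Let $\bar\psi\in\Psi$ be any estimate computed from the analysis rows. For $x\in\mathbb R^d$, put $[x]=x$ if $x\in\Psi$ and $[x]=\bar\psi$ otherwise. Partial sums are written $u_{1:l}=u_1+\dots+u_l$, with $u_{1:0}=0$.

**Algorithm 1 (Sequential construction of knockoffs).**

**Input:** The analysis rows, the calibration rows and $\bar\psi$.

**Step 1:** From the analysis rows compute
$$\hat I=\frac1n\sum_{i=1}^n\{\nabla\log f_{\bar\psi}(O_i)\}^{\otimes2},\qquad J_i=\int\{\nabla\log k_{\bar\psi}(v\mid O_i)\}^{\otimes2}k_{\bar\psi}(v\mid O_i)\,dv.$$
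Set $A=m\hat I$, $B=J_{1:n}$ and $H_i=A-J_{1:i}$. If $A-B$ is not positive definite, draw each $V_i$ from $k_{\bar\psi}(\cdot\mid O_i)$, report failure and stop.

**Step 2:** Compute the calibration scores $u_l=\nabla\log f_{\bar\psi}(O'_l)$.

**Step 3:** For $i=1,\dots,n$ in turn, set
$$e_i=H_{i-1}^{-1}(u_{1:m}-s_{1:i-1}),\qquad\psi_i=[\bar\psi+e_i],$$
draw $V_i\sim k_{\psi_i}(\cdot\mid O_i)$, and compute $s_i=\nabla\log k_{\bar\psi}(V_i\mid O_i)$.

**Output:** $\mathbf V=(V_1,\dots,V_n)$.

The first value $\psi_1$ is a one-step likelihood estimate from the calibration rows. If it were used for every draw, all the knockoffs would share its error. Step 3 instead subtracts each generated score from the calibration total, much as in sampling without replacement. The resulting negative dependence cancels the effect of the shared error.

### 3.4 Variable Selection with Exact Error Control

For a candidate value $\psi$, imagine producing the same variables in the opposite order. Oracle knockoffs are drawn first, and calibration rows are then drawn so as to agree with them. Put $K_l=A-(l/m)B$ and

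$$\mu(\psi)=s_{1:n}+(A-B)(\psi-\bar\psi),\qquad e'_l(\psi)=K_{l-1}^{-1}\{\mu(\psi)-BA^{-1}u_{1:l-1}\}.\tag{3}$$

In the reversed order, row $O'_l$ is drawn with parameter $\psi'_l=[\bar\psi+e'_l(\psi)]$. The log-likelihood ratio of the two orders is

$$\widehat{\mathrm{KL}}(\psi)=\sum_{i=1}^n\log\frac{k_{\psi_i}(V_i\mid O_i)}{k_\psi(V_i\mid O_i)}+\sum_{l=1}^m\log\frac{f_\psi(O'_l)}{f_{\psi'_l}(O'_l)}.\tag{4}$$

The mechanism $q$ does not appear in (4).

**Algorithm 2 (Selection with exact PFER control).**

**Input:** The data, a knockoff statistic, a level $\nu$, and $\alpha=\nu/p$.

**Step 1:** Run Algorithm 1 and compute $\hat{\mathcal S}_0$ from $(\mathbf O,\mathbf V)$.

**Step 2:** If Algorithm 1 failed, set $\varphi=0$. Otherwise set
$$\mathcal C=\Big\{\psi\in\Psi:\prod_{l=1}^m\frac{f_{\bar\psi}(O'_l)}{f_\psi(O'_l)}<\frac N\alpha\Big\},\qquad\hat\epsilon=\max\Big\{0,\sup_{\psi\in\mathcal C}\widehat{\mathrm{KL}}(\psi)\Big\},\qquad\varphi=\Big(1-\frac1N\Big)e^{-\hat\epsilon}.$$

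**Output:** $\hat{\mathcal S}=\hat{\mathcal S}_0$ with probability $\varphi$, and $\hat{\mathcal S}=\varnothing$ otherwise.

**Theorem 1.** Let $1\le n<N$, $\psi^*\in\Psi$ and $\alpha\in(0,1]$, and let the MAR mechanism and the estimator $\bar\psi$ be arbitrary. For every measurable $F$ with values in $[0,1]$,

$$\mathbb E\{\varphi F(\mathbf O,\mathbf V)\}\le\Big(1-\frac1N\Big)\mathbb E^{\mathrm{or}}F(\mathbf O,\mathbf V)+\frac\alpha N.\tag{5}$$

Consequently, Algorithm 2 with Type B knockoffs and any knockoff statistic satisfies

$$\mathbb E|\hat{\mathcal S}\setminus\mathcal S^*|\le\nu.$$

The same holds for Type A knockoffs under SMAR.

In contrast to (1), every null variable is counted and there is no inflation factor. The theorem needs no identifiability, no minimum signal strength and no relation between $N$ and $p$. It remains true if $\hat\epsilon$ is replaced by an upper bound.

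Inequality (5) also transfers other guarantees from the oracle. For example, replace the filter by knockoff+ at level $\alpha$ (Candès et al., 2018) and take $F$ to be its false discovery proportion. The resulting procedure has false discovery rate at most $\alpha$.

Derandomisation follows Ren et al. (2023). Run Algorithm 2 independently $M$ times, each with a new random division of the rows. Let $\Pi_j$ be the fraction of runs that select $j$, and let $\hat{\mathcal S}_\eta=\{j:\Pi_j\ge\eta\}$.

**Corollary 1.** Under either set of conditions for PFER control in Theorem 1, $\mathbb E|\hat{\mathcal S}_\eta\setminus\mathcal S^*|\le\nu/\eta$. If $\mathbb P(\Pi_j\ge\eta)\le\mathbb E\Pi_j$ for every null $j$, then $\mathbb E|\hat{\mathcal S}_\eta\setminus\mathcal S^*|\le\nu$.

Indeed, Theorem 1 gives $\sum_{j\notin\mathcal S^*}\mathbb E\Pi_j\le\nu$, and we apply Markov's inequality or the stated condition to each term. This improves Theorem 2 of Xie et al. (2023) in the same three respects.

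### 3.5 Power and Optimality

We now show that the empty output of Algorithm 2 is rarely used. Define

$$I=\mathbb E\{\nabla\log f_{\psi^*}(O)\}^{\otimes2},\qquad J=\mathbb E^{\mathrm{or}}\{\nabla\log k_{\psi^*}(V\mid O)\}^{\otimes2},\qquad\kappa=\min_{h\ne0}\frac{h^\top Ih}{h^\top(I+J)h}.$$

An observed row has Fisher information $I$, and an oracle row has information $I+J$. If $I$ is nonsingular, then $0<\kappa\le1$.

**Theorem 2.** Let $\Psi$ be compact and convex, and let $\bar\psi$ maximise $\prod_{i\le n}f_\psi(O_i)$ over $\Psi$. Suppose that, for some $c\in(0,1)$:

- **(C1)** $\Psi$ contains the ball of radius $c$ about $\psi^*$, and $\mathbb E\log\{f_{\psi^*}(O)/f_\psi(O)\}\ge c|\psi-\psi^*|^2$ for all $\psi\in\Psi$;
- **(C2)** $cN\le n\le(1-c)\kappa N$, and $\|L\|\le1/c$ if $V^+$ is used.

Then, for either type of knockoff,

$$\mathbb E(1-\varphi)\le C\,\frac{(\log N)^{3/2}}{\sqrt N}.$$

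The same bound holds for the total variation distance between the law of $(\mathbf O,\mathbf V)$ and its oracle law. It also holds for the distance between the law of $\hat{\mathcal S}$ and the oracle law of $\hat{\mathcal S}_0$. The constant $C$ depends only on the form of the model, $\Psi$, $c$ and $\alpha$.

By compactness and Taylor's theorem, (C1) holds for some $c$ whenever $\psi^*$ is an interior point, is identified by the observed data, and has nonsingular $I$. The bound is uniform over statistics and over all $(\psi^*,q)$ satisfying the conditions. In particular, it covers slopes of order $N^{-1/2}$. Each variable is therefore selected with its oracle probability, up to a vanishing error.

**Proposition 3.** Fix $q$ and an interior point $\psi^*$ with $I$ nonsingular, and let $n/N\to\lambda>\kappa$. There is an $h$ such that no sequence of randomised functions of the $N$ observed rows approaches the oracle law of $(\mathbf O,\mathbf V)$ in total variation at both $\psi^*$ and $\psi^*+h/\sqrt N$.

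The value of $\kappa$ need not be known. Set aside about $\sqrt N$ rows, and let $N$ now count the others. From the rows set aside, compute estimates $\hat I_0$ and $\hat J_0$ of $I$ and $J$ as in Algorithm 1, without $V^+$, and the corresponding $\hat\kappa$. For a fixed $\delta\in(0,1)$, take $n=\lfloor(1-\delta)\hat\kappa N\rfloor$, and select nothing if $\hat I_0$ is singular or $n=0$. Theorem 1 applies conditionally on the rows set aside. Under (C1), Lemma 2 below shows that (C2) holds, for a small enough $c$, with probability tending to one.

The vector $V^+$ lets the statistic also use the information left over in the calibration rows. Choose

$$L^\top L=(1-\delta)(N/n)\hat I_0-\hat I_0-\hat J_0,$$

which is positive semidefinite by the choice of $n$. With $J$ still denoting the information without $V^+$, the oracle sample then has information

$$n(I+J+L^\top L)=(1-\delta)NI+o_P(N).$$

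Thus (C2) still holds with probability tending to one. The sample being reproduced now carries a fraction $1-\delta$ of the information in all $N$ rows, in every direction.

## 4 Discussions

We have replaced the robustness bound (1) by exact PFER control, for the same latent regression model, with unknown parameters and under MAR. The validity of the procedure rests on the identity (2), and large-sample arguments enter only in the analysis of power.

The results have several limitations. First, the parametric model must be correctly specified. Second, the guarantees assume exact draws from $k_\psi$, exact likelihood values, and an upper bound on the supremum defining $\hat\epsilon$. We have not studied the cost of these computations and report no numerical experiments. Third, Theorem 2 holds the model size fixed. When $d$ is comparable to $N$ the procedure remains valid, but it may often select nothing. Fourth, $\kappa$ can be below one even for complete data, because oracle knockoffs carry information about $\Sigma$. Proposition 3 concerns reproducing the oracle sample and does not exclude other valid procedures with greater power. Finally, the second bound in Corollary 1 retains the condition of Ren et al. (2023).

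## Appendix

## A Proof of Theorems

**Proof of Theorem 1.** The event that Algorithm 1 does not fail depends only on $\mathbf O$. On this event, the joint density of $(\mathbf O,\mathbf O',\mathbf V)$ is

$$\prod_{i=1}^nq(o_i)f_{\psi^*}(o_i)\,\prod_{l=1}^mq(o'_l)f_{\psi^*}(o'_l)\,\prod_{i=1}^nk_{\psi_i}(v_i\mid o_i).$$

Multiplying it by $\exp\{-\widehat{\mathrm{KL}}(\psi^*)\}$ gives

$$\prod_{i=1}^nq(o_i)f_{\psi^*}(o_i)k_{\psi^*}(v_i\mid o_i)\ \times\ \prod_{l=1}^mq(o'_l)f_{\psi'_l}(o'_l).$$

The first product is the oracle density. The quantities $\bar\psi$, $A$, $B$ and $s_{1:n}$ are functions of $(\mathbf o,\mathbf v)$ alone, because all scores are evaluated at $\bar\psi$. Hence, by (3), for fixed $(\mathbf o,\mathbf v)$ the parameter $\psi'_l$ depends only on $o'_1,\dots,o'_{l-1}$. Integrate the second product over $o'_m,\dots,o'_1$, in this order. By (2), each integral equals one. Therefore

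$$\mathbb E\big[\mathbb I(\text{no failure})\,e^{-\widehat{\mathrm{KL}}(\psi^*)}F\big]\le\mathbb E^{\mathrm{or}}F.\tag{6}$$

Given $\mathbf O$, the product $\prod_lf_{\bar\psi}(O'_l)/f_{\psi^*}(O'_l)$ has mean one, again by (2). Markov's inequality gives $\mathbb P(\psi^*\notin\mathcal C)\le\alpha/N$. When $\psi^*\in\mathcal C$, we have $\hat\epsilon\ge\widehat{\mathrm{KL}}(\psi^*)$. Thus

$$\varphi F\le\Big(1-\frac1N\Big)\mathbb I(\text{no failure})\,e^{-\widehat{\mathrm{KL}}(\psi^*)}F+\mathbb I(\psi^*\notin\mathcal C),$$

and (6) yields (5). Now take $F=|\hat{\mathcal S}_0\setminus\mathcal S^*|/p$ and $\alpha=\nu/p$. By Proposition 1,

$$\mathbb E|\hat{\mathcal S}\setminus\mathcal S^*|=p\,\mathbb E(\varphi F)\le\Big(1-\frac1N\Big)\nu+\frac\nu N=\nu.\qquad\square$$

**Proof of Theorem 2.** Constants depend only on the quantities listed in the theorem and may change from line to line. We write $\xi=O_*(a_N)$ if $(\mathbb E|\xi|^r)^{1/r}\le C_ra_N$ for every $r\ge1$, uniformly in any row index. Put $\delta_N=(\log N/N)^{1/2}$. We use three lemmas, which are proved in Appendix C.

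**Lemma 1.** On a compact set of admissible parameters, the derivatives of orders one to three of $\log f_\psi(o)$ and $\log k_\psi(v\mid o)$ are bounded by $C(1+|o|)^C$ and $C(1+|o|+|v|)^C$, respectively. For every $r\ge1$, uniformly in $\psi$ and $q$,
$$\int|v|^rk_\psi(v\mid o)\,dv\le C_r(1+|o|)^r,\qquad\mathbb E|O|^r\le C_r.$$
Integrals of polynomially bounded functions against $qf_\psi$ or $k_\psi(\cdot\mid o)$ may be differentiated under the integral sign.

**Lemma 2.** Under (C1), the errors $\bar\psi-\psi^*$, $\hat I-I$ and $B/n-J$ are $O_*(n^{-1/2})$. If also $n,m\ge cN$, then $\sup_{\psi\in\mathcal C}|\psi-\bar\psi|=O_*(\delta_N)$.

**Lemma 3.** Suppose $A-B\succ0$. Put $Q(e;s,J)=e^\top s-\frac12e^\top Je$ and
$$t=\psi-\bar\psi,\qquad\xi_i=s_i-J_ie_i,\qquad\zeta_l=u_l-\hat Ie'_l,\qquad M_l=K_l^{-1}BA^{-1}.$$
Then
$$\sum_i\{Q(e_i;s_i,J_i)-Q(t;s_i,J_i)\}+\sum_l\{Q(t;u_l,\hat I)-Q(e'_l;u_l,\hat I)\}=\frac12\sum_i\xi_i^\top H_i^{-1}\xi_i-\frac12\sum_l\zeta_l^\top M_l\zeta_l.\tag{7}$$

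*Step 1: a good event.* Condition (C1) gives $I\succeq2c\,\mathrm{Id}$. Condition (C2) gives $m\ge cN$ and

$$mI-nJ=NI-n(I+J)\succeq cNI\succeq2c^2N\,\mathrm{Id}.$$

Let $\Lambda_i=C_0(1+|O_i|)^{C_0}$, with $C_0$ sufficiently large. Let $\mathcal G$ be the event

$$|\bar\psi-\psi^*|\le c/2,\qquad A-B\succeq c^2N\,\mathrm{Id},\qquad\sum_i\Lambda_i\le(\mathbb E\Lambda_1+1)N.$$

By Lemmas 1 and 2 and Chebyshev's inequality, $\mathbb P(\mathcal G^c)\le C/N$. On $\mathcal G$, the matrices $A$ and $B$ have norm at most $CN$, while $H_i^{-1}$, $K_l^{-1}$ and $M_l$ have norm at most $C/N$.

In Steps 2–4, all variables are multiplied by $\mathbb I(\mathcal G)$. This factor is known at time zero in both filtrations that we use:

$$\mathcal F'_l=\sigma(\mathbf O,O'_1,\dots,O'_l),\qquad\mathcal F_i=\sigma(\mathbf O,\mathbf O',V_1,\dots,V_i).$$

*Step 2: sizes of the updates.* Call an adapted sequence $(\varepsilon_i)$ of length at most $N$ *nearly centred* if $\varepsilon_i=O_*(1)$ and its conditional mean given the past is $O_*(N^{-1/2})$. For such a sequence and predictable weights $w_i=O_*(a)$,

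$$\sum_iw_i\varepsilon_i=O_*(a\sqrt N).\tag{8}$$

This follows from Burkholder's inequality for the martingale part, and from the inequalities of Hölder and Minkowski for the conditional means.

Let $\dot u_l=\nabla^2\log f_{\bar\psi}(O'_l)$ and $\dot s_i=\nabla^2\log k_{\bar\psi}(V_i\mid O_i)$. The sequences

$$u_l,\qquad\dot u_l+\hat I,\qquad u_lu_l^\top-\hat I$$

are nearly centred for $(\mathcal F'_l)$. Indeed, replacing $(\bar\psi,\hat I)$ by $(\psi^*,I)$ changes each term by $O_*(N^{-1/2})$. The resulting terms are independent of the past, and differentiating (2) shows that they have mean zero. In particular, $u_{1:l}=O_*(\sqrt N)$.

Next consider

$$s_i,\qquad\dot s_i+J_i,\qquad s_is_i^\top-J_i.\tag{9}$$

These are $O_*(1)$ by Lemma 1, because $\psi_i\in\Psi$. As functions of $V_i$, they integrate to zero against $k_{\bar\psi}(\cdot\mid O_i)$. Differentiating their integrals along the segment from $\bar\psi$ to $\psi_i$ shows that their conditional means given $\mathcal F_{i-1}$ have norm at most $\Lambda_i|e_i|$.

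Let $\Gamma^*$ be the largest norm of a partial sum of $s_i-\mathbb E(s_i\mid\mathcal F_{i-1})$. The inequalities of Doob and Burkholder give $\Gamma^*=O_*(\sqrt N)$. By the definition of $e_i$,

$$|e_i|\le\frac CN(|u_{1:m}|+\Gamma^*)+\frac CN\sum_{i'<i}\Lambda_{i'}|e_{i'}|.$$

Since $\sum_i\Lambda_i\le CN$, the discrete Gronwall inequality gives $e_i=O_*(N^{-1/2})$. The sequences (9) are therefore nearly centred for $(\mathcal F_i)$, and $s_{1:n}=O_*(\sqrt N)$. Lemma 2 and (3) now give

$$\sup_{\mathcal C}|t|=O_*(\delta_N),\qquad\sup_{\mathcal C}|\mu|=O_*(N\delta_N),\qquad\sup_{\mathcal C}|e'_l|=O_*(\delta_N).\tag{10}$$

All bounds below hold for the supremum over $\psi\in\mathcal C$.

*Step 3: expansion of the likelihood ratio.* For every $e\in\mathbb R^d$,

$$\Big|\log\frac{k_{[\bar\psi+e]}(V_i\mid O_i)}{k_{\bar\psi}(V_i\mid O_i)}-e^\top s_i-\frac12e^\top\dot s_ie\Big|\le C(1+|O_i|+|V_i|)^C|e|^3.$$

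If $\bar\psi+e\in\Psi$, this is Taylor's theorem. Otherwise the logarithm vanishes and $|e|\ge c/2$, so the bound again follows from Lemma 1. The same expansion holds for $f$. Hence $\widehat{\mathrm{KL}}(\psi)$ equals the left side of (7), plus $O_*(N\delta_N^3)$, plus one half of

$$\sum_ie_i^\top(\dot s_i+J_i)e_i-\sum_it^\top(\dot s_i+J_i)t+\sum_lt^\top(\dot u_l+\hat I)t-\sum_le_l'^\top(\dot u_l+\hat I)e'_l.$$

Each of these four sums is $O_*(\sqrt N\delta_N^2)$. For the first, apply (8) with the predictable vectors $e_i$. For the second and third, take $t$ outside the sum and use (8) and (10). For the fourth, write

$$e'_l=K_{l-1}^{-1}\mu-M_{l-1}u_{1:l-1},$$

expand, and take the coordinates of $\mu$ outside the sum. The terms of degree two, one and zero in $\mu$ have $(\mathcal F'_l)$-predictable weights of sizes $O_*(N^{-2})$, $O_*(N^{-3/2})$ and $O_*(N^{-1})$. Then (8) and (10) apply.

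*Step 4: cancellation.* On the right side of (7), replacing $\xi_i$ by $s_i$ and $\zeta_l$ by $u_l$ costs $O_*(\delta_N)$. Applying (8) gives

$$\sum_i\xi_i^\top H_i^{-1}\xi_i=\sum_i\operatorname{tr}(H_i^{-1}J_i)+O_*(\delta_N),\qquad\sum_l\zeta_l^\top M_l\zeta_l=\sum_l\operatorname{tr}(K_l^{-1}B/m)+O_*(\delta_N).$$

The matrices inside the traces have nonnegative eigenvalues, and $|\log(1+x)-x|\le x^2/2$ for $x\ge0$. Hence

$$\operatorname{tr}(H_i^{-1}J_i)=\log\frac{\det H_{i-1}}{\det H_i}+O_*(N^{-2}),\qquad\operatorname{tr}(K_l^{-1}B/m)=\log\frac{\det K_{l-1}}{\det K_l}+O_*(N^{-2}).$$

Both sums of logarithms telescope to $\log\det A-\log\det(A-B)$, so they cancel in (7). We conclude that $\hat\epsilon\,\mathbb I(\mathcal G)=O_*(N\delta_N^3)$.

*Step 5: conclusion.* Since $N\delta_N^3=(\log N)^{3/2}/\sqrt N$, the first claim follows from

$$\mathbb E(1-\varphi)\le N^{-1}+\mathbb E\{\hat\epsilon\,\mathbb I(\mathcal G)\}+\mathbb P(\mathcal G^c).$$

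For any event $E$ determined by $(\mathbf O,\mathbf V)$, inequality (5) gives

$$\mathbb P(E)\le\mathbb E\{\varphi\,\mathbb I(E)\}+\mathbb E(1-\varphi)\le\mathbb P^{\mathrm{or}}(E)+N^{-1}+\mathbb E(1-\varphi).$$

This bounds the first total variation distance. For any family $\mathcal E$ of subsets of $\{1,\dots,p\}$, we have $\mathbb P(\hat{\mathcal S}\in\mathcal E)\le\mathbb E\{\varphi\,\mathbb I(\hat{\mathcal S}_0\in\mathcal E)\}+\mathbb E(1-\varphi)$. The same argument bounds the second distance. $\square$

## B Proof of Propositions

**Proof of Proposition 1.** Exchanging null coordinates of $Z^*$ and $\tilde Z^*$ preserves their joint law. It also preserves the conditional law of $Y$, which involves only non-null predictors. Since $X_j$ and $\tilde X_j$ are generated in the same way, the law of $(X,\tilde X,Y,V^+)$ is invariant under these exchanges. Under SMAR, the invariance persists when $R$ is included.

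In both cases, the signs of the nonzero null statistics are therefore independent and fair, given all magnitudes and the non-null statistics. The number of false selections is at most the number of positive null signs before the $\nu$th negative null sign. This is dominated by a negative binomial variable with mean $\nu$. $\square$

**Proof of Proposition 2.** By uniqueness and symmetry, $\mathbf S=s\,\mathrm{Id}$. Also $0<s<1$, because the smallest eigenvalue of $2\Sigma$ is one. Let $\mathbb P_0$ be the oracle law of $N$ rows at $h=0$, and let $\chi$ indicate that a row is complete. Under $\mathbb P_0$, $Y$ is standard normal and independent of $(Z,\tilde Z,\chi)$. For a centred function $x$ of $(Z,\tilde Z,\chi)$, put $\mathbb G(x)=N^{-1/2}\sum_ix_iY_i$. These sums have centred normal limits with covariances $\mathbb E(xx')$.

*Expansions under $\mathbb P_0$.* Consider the first pair of predictors, and define

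$$Z_j^\pm=Z_j\pm\tilde Z_j,\qquad w=4-2s,\qquad r=2/w,\qquad\varepsilon=Z_1-Z_2/2,\qquad\varepsilon^+=Z_1^+-rZ_2^+.$$

Then $\operatorname{Var}Z_j^+=w$, $\operatorname{Var}Z_j^-=2s$ and $\operatorname{Cov}(Z_1^+,Z_2^+)=2$. The variables $\varepsilon^+,Z_2^+,Z_1^-,Z_2^-$ are independent.

At zero slopes, the score of a slope is $Y$ times the conditional mean of its regressor given the available covariates. For $(\beta_1,\beta_2)$ in the observed data, these means are $Z_2/2+\chi\varepsilon$ and $Z_2$. In the enlarged regression, use the coefficients $b_j^\pm=(\beta_j\pm\gamma_j)/2$ of $Z_j^\pm$. The means for $(b_1^+,b_2^+,b_1^-,b_2^-)$ are

$$rZ_2^++\chi\varepsilon^+,\qquad Z_2^+,\qquad\chi Z_1^-,\qquad Z_2^-.$$

The score of $k_\psi$ is zero for $\beta_2$, and is $Yg$ for $\beta_1$, where $g=(1-\chi)(rZ_2^+-Z_2)/2$.

Slope scores from different pairs are uncorrelated. The score of every other parameter is a function of $Y$ alone or of $(Z,\tilde Z,\chi)$ alone, so it is uncorrelated with all slope scores. The likelihoods are smooth and are identified by the complete rows. The standard consistency and linearisation theorems for estimating equations (van der Vaart, 1998, Theorems 5.7 and 5.41) therefore give, up to $o_P(1)$,

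$$\sqrt N\hat\beta_1=\tfrac83\mathbb G(\chi\varepsilon),\qquad\sqrt N\tilde b_2^+=\frac{\mathbb G(Z_2^+)}w-r\,\frac{\mathbb G(\chi\varepsilon^+)}{\mathbb E\{\chi(\varepsilon^+)^2\}},\qquad\sqrt N\tilde b_2^-=\frac{\mathbb G(Z_2^-)}{2s}.$$

Here $\hat\beta_1$ is the second-step estimate. Call the three limits $\mathsf H$, $\mathsf A$ and $\mathsf D$. We have $\mathbb E(\varepsilon Z_2^\pm)=\pm s/2$ and $\mathbb E(\varepsilon\varepsilon^+)=\frac12\mathbb E\{(\varepsilon^+)^2\}$. With $v=\operatorname{Var}\mathsf H=8/3$, it follows that

$$\operatorname{Cov}(\mathsf A,\mathsf H)=\frac{v(s-4)}{4w},\qquad\operatorname{Cov}(\mathsf D,\mathsf H)=-\frac v8,\qquad\operatorname{Cov}(\mathsf A,\mathsf D)=0.\tag{11}$$

*The actual law.* Let $\mathbf h$ and $\hat{\mathbf h}$ be $\sqrt N$ times the deviations of the true and fitted parameters from the value at $h=0$. Let $\Delta_f$ and $\Delta_k$ be the normalised score sums of $f$ and $k$. By Lemma 1, the log-likelihood ratio of the actual law to $\mathbb P_0$ is

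$$\mathbf h^\top\Delta_f-\tfrac12\mathbf h^\top I\mathbf h+\hat{\mathbf h}^\top\Delta_k-\tfrac12\hat{\mathbf h}^\top J\hat{\mathbf h}+o_P(1).$$

The score of $k$ has mean zero given the data. In the normal limit, $\Delta_k$ is thus independent of $(\Delta_f,\hat{\mathbf h})$, and the likelihood ratio has mean one. The actual laws are therefore contiguous to $\mathbb P_0$, and their limit is obtained by tilting with this ratio (van der Vaart, 1998, Lemma 6.4 and Theorem 6.6). For each function $x$ above, the tilt adds

$$h\,\mathbb E\{x(Z_2/2+\chi\varepsilon+g)\}+\mathsf H\,\mathbb E(xg)$$

to the limit of $\mathbb G(x)$.

The function $Z_2/2+\chi\varepsilon+g$ is the conditional mean of $Z_1$ in the enlarged regression. So the first term adds $h$ to $\sqrt N\tilde\beta_1$ and changes no other slope. For the second term, $\mathbb E(gZ_2^\pm)=\pm s/4$ and $g\chi=0$. Hence

$$\sqrt N(\tilde b_2^+,\tilde b_2^-)\ \Rightarrow\ \Big(\mathsf A+\frac s{4w}\mathsf H,\ \ \mathsf D-\frac18\mathsf H\Big).$$

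By (11), the covariance of these two limits is $v(4-3s)/(32w)>0$. Since $\tilde\beta_2=\tilde b_2^++\tilde b_2^-$ and $\tilde\gamma_2=\tilde b_2^+-\tilde b_2^-$, the limits of $\sqrt N\tilde\beta_2$ and $\sqrt N\tilde\gamma_2$ are centred normal with standard deviations $\sigma_+>\sigma_-$. These do not depend on $p$ or $h$. The limits for different pairs are independent, and standardising the slopes does not change them.

*Counting false selections.* Fix $\sigma_0\in(\sigma_-,\sigma_+)$ and let $\tau=\sigma_0\sqrt{2\log(4p)}$. For large $p$, each of the following events has limiting probability at least $3/4$.

1. Every null variable has $\sqrt N|\tilde\gamma_j|<\tau$. This follows from a union bound.
2. Every non-null variable has $|\tilde\beta_j|>|\tilde\gamma_j|$. This holds once $h$ is large enough.
3. At least $m_p/2$ null variables have $\sqrt N|\tilde\beta_j|>\tau$, where $m_p=p\{1-\Phi(\tau/\sigma_+)\}=p^{1-\sigma_0^2/\sigma_+^2+o(1)}$. The limiting count is binomial with mean $m_p$, so Chebyshev's inequality applies.

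When all three occur, every negative statistic has magnitude below $\tau/\sqrt N$. All the null variables in the third event are then selected. The limiting PFER is therefore at least $m_p/8$, which proves the claim for any positive $c_0<1-\sigma_0^2/\sigma_+^2$. $\square$

**Proof of Proposition 3.** Choose $h$ with $\lambda h^\top(I+J)h>h^\top Ih$. By Lemma 1, Taylor's theorem and the central limit theorem, the log-likelihood ratio of $\psi^*+h/\sqrt N$ to $\psi^*$ converges under $\psi^*$ to $N(-\tau^2/2,\tau^2)$. Here $\tau^2=h^\top Ih$ for the observed sample, and $\tau^2=\lambda h^\top(I+J)h$ for the oracle sample.

The total variation distance between the two laws is the expectation of $(1-\text{likelihood ratio})_+$, so it converges to $2\Phi(\tau/2)-1$. This limit is strictly larger for the oracle sample. A randomised function cannot increase total variation distance, so the triangle inequality gives the claim. $\square$

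## C Proof of Lemmas

**Proof of Lemma 1.** We have $\operatorname{tr}\mathbf G^{-1}=\operatorname{tr}(2\Sigma-\mathbf S)^{-1}+\operatorname{tr}\mathbf S^{-1}$. As a function of the diagonal of $\mathbf S$, this has a positive definite Hessian and diverges at the boundary of its bounded domain. Its minimiser is therefore unique, and is smooth in $\Sigma$ by the implicit function theorem.

We next choose coordinates whose ranges do not depend on $\psi$. For a continuous predictor, use $Z_j$ itself. For a discrete predictor, use its category and a position within the corresponding cell. The position is the relative location in $(0,1)$ for a bounded cell, and the distance from the threshold for an unbounded cell. Treat the knockoffs in the same way. Let $\omega$ collect these coordinates, $\theta$, all indicators and $V^+$, and write its density as $e^{h_\psi(\omega)}$.

Given the discrete coordinates, the continuous ones are an invertible affine function of $(Z^*,\tilde Z^*)$ and the normal residuals, with coefficients smooth in $\psi$. Each IRT log-probability lies between $-C(1+|\omega|)$ and zero, and has polynomially bounded derivatives in $\psi$. Hence, on a compact parameter set and for some $c'>0$,

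$$-C(1+|\omega|^2)\le h_\psi(\omega)\le C-c'|\omega|^2,$$

and the derivatives of $h_\psi$ are polynomially bounded in $\omega$. Together with $q\le1$, this justifies differentiation under the integrals and gives the moment bound for $O$.

Split $\omega=(x,y)$, where $x$ consists of the entries of $o$, or of $(o,v)$. Integrating the lower bound over a bounded set of $y$ shows that the marginal density $\pi_\psi(x)$ is at least $C^{-1}e^{-C|x|^2}$. The upper bound then gives

$$\mathbb E_\psi\big(e^{c'|y|^2/2}\mid x\big)\le Ce^{C|x|^2}.$$

By Markov's inequality, $\mathbb P_\psi\{|y|^2>C(1+|x|^2)+z\mid x\}\le e^{-c'z/2}$ for $z\ge0$. Thus $\mathbb E_\psi(|y|^r\mid x)\le C_r(1+|x|)^r$, which includes the stated bound for $k_\psi$.

Each derivative of $\pi_\psi(x)$, divided by $\pi_\psi(x)$, is the conditional mean of a polynomial in the derivatives of $h_\psi$. It is therefore polynomially bounded in $x$, and so are the derivatives of $\log\pi_\psi(x)$. Finally, $f_\psi$ is such a marginal density, and $k_\psi$ is a ratio of two of them. $\square$

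**Proof of Lemma 2.** Let $\ell(\psi)=n^{-1}\sum_i\log f_\psi(O_i)$ and $\Gamma=\sup_\Psi|\nabla\ell-\mathbb E\nabla\ell|$. For $r>d$, Sobolev's inequality on the convex body $\Psi$ gives

$$\Gamma^r\le C_r\int_\Psi\big(|\nabla\ell-\mathbb E\nabla\ell|^r+|\nabla^2\ell-\mathbb E\nabla^2\ell|^r\big)\,d\psi.$$

Lemma 1 and the Marcinkiewicz–Zygmund inequality then give $\Gamma=O_*(n^{-1/2})$. By (C1),

$$\ell(\psi^*)-\ell(\psi)\ge c|\psi-\psi^*|^2-\Gamma|\psi-\psi^*|,\qquad\psi\in\Psi.\tag{12}$$

The left side is nonpositive at $\bar\psi$, so $|\bar\psi-\psi^*|\le\Gamma/c$.

By Lemma 1, the summands of $\hat I$ and $B$ are Lipschitz in the parameter at which they are evaluated, with constant $C(1+|O_i|)^C$. At $\psi^*$ they are independent, have means $I$ and $J$, and have bounded moments of every order. This proves the bounds for $\hat I$ and $B/n$.

Define $\ell'$ and $\Gamma'$ in the same way from the calibration rows. The function $\mathbb E\ell'$ has zero gradient at $\psi^*$ and a bounded Hessian. Hence, for $\psi\in\mathcal C$,

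$$\ell'(\psi^*)-\ell'(\psi)\le\frac{\log(N/\alpha)}m+C|\bar\psi-\psi^*|^2+\Gamma'|\bar\psi-\psi^*|=O_*(\delta_N^2).$$

Combining this with (12) for $\ell'$ gives $\sup_{\mathcal C}|\psi-\psi^*|=O_*(\delta_N)$. The triangle inequality completes the proof. $\square$

**Proof of Lemma 3.** Write $u=u_{1:m}$, $s=s_{1:n}$ and $D=A-B$. Let $r_i=u-s_{1:i}$. Then $r_{i-1}=H_{i-1}e_i$ and $r_i=H_ie_i-\xi_i$, so

$$Q(e_i;s_i,J_i)-\tfrac12\xi_i^\top H_i^{-1}\xi_i=\tfrac12r_{i-1}^\top H_{i-1}^{-1}r_{i-1}-\tfrac12r_i^\top H_i^{-1}r_i.\tag{13}$$

Summing over $i$ gives

$$\sum_iQ(e_i;s_i,J_i)-\tfrac12\sum_i\xi_i^\top H_i^{-1}\xi_i=\tfrac12u^\top A^{-1}u-\tfrac12(u-s)^\top D^{-1}(u-s).\tag{14}$$

Suppose first that $B$ is invertible. Put $H'_l=AB^{-1}A-l\hat I$ and $r'_l=AB^{-1}\mu-u_{1:l}$. The matrices $H'_l$ are positive definite because $B\prec A$. They satisfy $(H'_l)^{-1}=M_l$ and $r'_{l-1}=H'_{l-1}e'_l$. Identity (13) therefore applies to these quantities too, and

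$$\sum_lQ(e'_l;u_l,\hat I)-\tfrac12\sum_l\zeta_l^\top M_l\zeta_l=\tfrac12\mu^\top B^{-1}\mu-\tfrac12r_m'^\top M_mr'_m.$$

We have $M_m=D^{-1}-A^{-1}$, $M_mAB^{-1}=D^{-1}$ and $B^{-1}AD^{-1}=B^{-1}+D^{-1}$. So the right side equals

$$\tfrac12u^\top A^{-1}u-\tfrac12(u-\mu)^\top D^{-1}(u-\mu).\tag{15}$$

Since $\mu=s+Dt$, expression (15) exceeds the right side of (14) by

$$t^\top(u-s)-\tfrac12t^\top Dt=\sum_lQ(t;u_l,\hat I)-\sum_iQ(t;s_i,J_i).$$

This proves (7). If $B$ is singular, replace each $J_i$ by $J_i+\delta\,\mathrm{Id}$, keep the score vectors fixed, and let $\delta\downarrow0$. Both sides of (7) are continuous in $\delta$. $\square$
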